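# Dimension-Free Convergence Rates of Least Squares EM for Demixing Two Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Least Squares EM for a balanced mixture of two rotation invariant log-concave densities in $\mathbb R^d$. Qian, Zhang and Chen proved asymptotic convergence of its population version under a regularity condition. We prove geometric convergence with universal constants and no regularity condition. At signal-to-noise ratio $\eta$, a random start reaches relative accuracy $\epsilon\le\min(\eta,1)$ in $O\big(1+\log(d/\epsilon)/\log(1+\eta^2)\big)$ iterations, whatever the density. The Gaussian case shows that this rate is optimal at low signal-to-noise ratio. We also give finite-sample guarantees in every dimension, with error of order $\sqrt{(d+\log n)/n}$ once $n\gtrsim d\log^4d$. Finally, we show that global convergence can fail if either rotation invariance or log-concavity is removed.

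## 1 Introduction

The EM algorithm is a standard method for fitting mixture models, but its global behavior is understood for few of them. For two balanced Gaussians there is a detailed theory, with iteration counts and statistical rates [3, 11, 12]. These analyses use the linearity of the Gaussian log-likelihood ratio and the independence of Gaussian coordinates.

Qian, Zhang and Chen [9] went beyond this setting with Least Squares EM (LS-EM), which combines the exact E-step with a least-squares M-step. Their main theorem [9, Theorem 4.5] covers rotation invariant log-concave densities that satisfy a regularity condition. It states that population LS-EM converges to the true location from any start not orthogonal to it. For $d>1$ the proof is by compactness, so it gives neither a rate nor a finite-sample guarantee. They pose both as open problems, and ask whether rotation invariance can be relaxed.

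Our main result, Theorem 4.3, gives a geometric rate that depends only on the signal-to-noise ratio. The dimension, the tails and the smoothness of the density play no role. Theorem 5.1 carries global convergence over to finite samples, again uniformly over the density. Proposition 6.1 shows that without rotation invariance, LS-EM can have a spurious attracting fixed point even for an even, isotropic, product log-concave density.

**Technical Contributions.** We realize the noise as the projection of a rotation invariant vector in $\mathbb R^{d+2}$. In that space, the coefficient that turns the iterate towards the truth is exactly the mean of the soft label. We bound this mean from below using only convexity. A second difficulty is that the norm of the iterate may shrink while its direction improves. We show that, below a fixed scale, any loss of norm is paid for by a gain in angle.

**Organization.** Sections 2 and 3 describe the model, earlier work and the algorithm. Section 4 treats the population iteration, Section 5 finite samples, and Section 6 the role of the assumptions. Complete proofs are in the Appendix.

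**Notations.** The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$-th basis vector, and $x_{-j}$ is $x$ without its $j$-th coordinate. For $a\ge0$ we write $\bar a=\min(a,1)$. The positive constants $c,C$ are universal and may change between lines. Constants such as $C_\eta$ depend only on their subscripts, and never on $d$ or on the density.

## 2 Problem Setup

### 2.1 Data Generating Model

Let $d\ge2$. As in [9], let $\mathcal F$ be the class of densities
$$f(x)=C_g^{-1}\exp(-g(\|x\|))$$
on $\mathbb R^d$ with identity covariance, where $g:[0,\infty)\to\mathbb R$ is convex and strictly increasing. We write $g'$ for the right derivative, and $f_{\beta,\sigma}(x)=\sigma^{-d}f((x-\beta)/\sigma)$. The data are i.i.d. from
$$\tfrac12f_{\beta^*,\sigma}+\tfrac12f_{-\beta^*,\sigma}.$$
Here $f$ and $\sigma$ are known, and the goal is to estimate $\beta^*\ne0$ up to sign. The signal-to-noise ratio (SNR) is $\eta=\|\beta^*\|/\sigma$, and we set
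$$\gamma=\frac{\eta^2}{1+\eta}.$$

### 2.2 Convergence of EM and Related Work

Balakrishnan, Wainwright and Yu [1] developed a local theory of EM. Global convergence for two Gaussians is due to Xu, Hsu and Maleki [12] and to Daskalakis, Tzamos and Zampetakis [3]. Wu and Zhou [11] obtained nearly minimax rates for that model without sample splitting. Kwon et al. [6] proved quantitative angle convergence for two Gaussian linear regressions. Nagarajan and Panageas [8] treated truncated Gaussians, where rotation invariance of the truncation rules out additional fixed points.

Outside Gaussian models, the quantitative global results that we know are one-dimensional. They cover Laplace mixtures [2], log-concave mixtures [9] and exponential scale mixtures [4].

We use several ideas from these works. Tracking the angle before the distance comes from [6, 9, 12]. The shape of decomposition (3), and the separate control of sampling noise in the signal direction, have counterparts in [6]. Differentiating the update in the true parameter and invoking self-consistency is the method of [3], extended in [9]. Writing a radially decreasing density as a mixture of uniform laws on balls is classical, and is widely used together with Stein-type identities in shrinkage estimation [5].

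## 3 The Least Squares EM Algorithm

Given an estimate $\beta$, the E-step computes the difference of the two posterior probabilities,
$$T_\beta(x)=\frac{f_{\beta,\sigma}(x)-f_{-\beta,\sigma}(x)}{f_{\beta,\sigma}(x)+f_{-\beta,\sigma}(x)}=\tanh\frac{g(\|x+\beta\|/\sigma)-g(\|x-\beta\|/\sigma)}2 .$$
We call this the soft label. The least-squares M-step averages $xT_\beta(x)$. Since that function is even, the population update is
$$M(\beta^*,\beta)=\mathbb E[XT_\beta(X)],\qquad X=\beta^*+\sigma Z,\quad Z\sim f. \tag{1}$$
As observed in [9], the update is self-consistent:
$$M(\beta,\beta)=\tfrac12\int x\,(f_{\beta,\sigma}-f_{-\beta,\sigma})\,dx=\beta. \tag{2}$$
The algorithm is scale equivariant, so all lemmas and proofs take $\sigma=1$.

## 4 Analysis of Least Squares EM

### 4.1 One Step

Let $\beta\neq0$ have norm $b$ and make an angle $\phi<\pi/2$ with $\beta^*$. Choose coordinates in which
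$$\beta=be_1,\qquad \beta^*=\theta_1e_1+\theta_2e_2,\qquad \theta_1=\eta\cos\phi,\quad\theta_2=\eta\sin\phi .$$
Write $M=M(\beta^*,\beta)$, with coordinates $M_j$. The first lemma controls the direction of $M$.

**Lemma 4.1 (Angle Contraction).** *We have*
$$M=\alpha e_1+B\beta^*,\qquad 0\le\alpha\le3,\quad 0<B\le1, \tag{3}$$
*and $K:=B\eta/\cos\phi$ satisfies $K\ge c_0\gamma\bar b$ for a universal $c_0>0$. In particular, the components of $M$ along and orthogonal to $\beta^*$ have lengths $(\alpha+K)\cos\phi$ and $\alpha\sin\phi$.*

The second lemma controls the length of $M$. Parts (a) and (b) apply after the iterate has aligned with $\beta^*$. Parts (c) and (d) keep it from collapsing to the origin before then.

**Lemma 4.2 (Norm Dynamics).** *There is a universal $c_1\in(0,\frac12]$ such that, with $\vartheta=c_1\eta/(1+\eta)$, the following hold.*

*(a) If $\tan\phi\le\vartheta$ and $0<x\le\min(b,\eta/2)$, then $M_1\ge x+c\gamma\bar x$.*

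*(b) If $\tan\phi\le\vartheta$ and $b\ge\eta/2$, then*
$$\|M-\beta^*\|\le\frac{\|\beta-\beta^*\|}{1+\eta^2/4}+(2+\eta)\eta\tan\phi .$$

*(c) If $\tan\phi>\vartheta$, then $M_1\ge\min(b,\bar\eta^{8})-CK$.*

*(d) If $\tan\phi>\vartheta$ and $0<x\le\bar b$, then $M_1\ge x\exp\big(-C_\eta(x+d^{-1/2})\big)$.*

The proofs are in Appendices B.1 and B.2.

### 4.2 Global Convergence

Let $\beta^{t+1}=M(\beta^*,\beta^t)$, where $\beta^0$ is not orthogonal to $\beta^*$. Choose the sign of $\beta^*$ so that $\langle\beta^0,\beta^*\rangle>0$. Put $b_t=\|\beta^t\|/\sigma$ and $\phi_t=\angle(\beta^t,\beta^*)$.

**Theorem 4.3 (Global Convergence at a Universal Rate).** *There are universal constants $c,C$ such that for every $d\ge2$, every $f\in\mathcal F$ and every $\eta>0$,*
$$\tan\phi_t\le\frac{\tan\phi_0}{\bar b_0}\,(1+c\gamma)^{-t}. \tag{4}$$
*Moreover, for $\epsilon\in(0,1]$ we have $\|\beta^t-\beta^*\|\le\epsilon\|\beta^*\|$ whenever*
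$$t\ \ge\ C\left(1+\frac{1}{\log(1+\eta^2)}\,\log\frac{2}{\epsilon\,\bar\eta\,\bar b_0\cos\phi_0}\right). \tag{5}$$

The proof, in Appendix B.3, has three stages. First the angle becomes small, while the norm loses at most a polynomial factor. Next the norm grows geometrically to $\|\beta^*\|/2$. Finally the distance contracts, up to a term proportional to the angle.

For a uniformly random direction,
$$\mathbb P(\cos\phi_0<a)\le a\sqrt d. \tag{6}$$
So from a random start of norm at least $\sigma$, with probability $1-\delta$, the logarithm in (5) is $O(\log(d/(\epsilon\delta\bar\eta)))$.

The Gaussian density provides a lower bound for the class.

**Proposition 4.4 (Sharpness).** *Let $f$ be Gaussian, and suppose $\|\beta^t-\beta^*\|\le\epsilon\|\beta^*\|$ with $\epsilon\le1/2$. Then*
$$t\ge\frac{\log(\tan\phi_0/(2\epsilon))}{\log(1+2\eta^2)}\quad\text{if }\eta\le1,\qquad t\ge\frac{\log(\tan\phi_0/\eta)}{\log(1+2\eta^2)}\quad\text{if }\eta>1 .$$

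Thus (5) is optimal up to a universal factor when $4\epsilon\le\eta\le1$, $b_0\ge1$ and $\phi_0\ge\pi/4$. The cost $\log d/\log(1+\eta^2)$ of a random start is necessary at every SNR as $d\to\infty$.

## 5 Finite Sample Analysis

Given $n$ observations, sample LS-EM replaces the expectation in (1) by an empirical average. We allow each of the first $J$ iterations to use its own block of $\lfloor n/J\rfloor$ observations, the blocks being disjoint. Every later iteration uses all $n$ observations. The choice $J=0$ means no sample splitting.

**Theorem 5.1 (Finite Sample, $d$-Dimensional).** *Let $d\ge2$, $f\in\mathcal F$ and $\delta\in(0,1)$. Let $\beta^0$ be independent of the data, with uniformly random direction and $\|\beta^0\|\ge\sigma$. Assume one of the following:*

*(i) $J\ge C_\eta\log(d/\delta)$ and $n\ge C_{\eta,\delta}\,dJ^4$;*

*(ii) $J=0$ and $n\ge C_{\eta,\delta}\,d^2\log^2d$.*

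*Then, with probability at least $1-\delta$, for all $t\ge J+C_\eta\log(n/\delta)$,*
$$\min_\pm\|\beta^t\pm\beta^*\|\le C_\eta\,\sigma\sqrt{\frac{d+\log(n/\delta)}{n}} .$$

For fixed $\eta$ and $\delta$, and $d\gtrsim\log n$, this is the minimax order $\sigma\sqrt{d/n}$. That order is unavoidable for Gaussian noise even when the labels are observed. We do not optimize the dependence on $\eta$ and $\delta$ here. For the Gaussian density itself, [11] gives explicit dependence on $\eta$ and needs no splitting at nearly linear sample size.

The proof is in Appendix C. The soft labels have no Lipschitz bound that is uniform over $\mathcal F$, so the concentration argument uses their monotonicity instead.

## 6 Failure Outside the Model Class

The ratio defining $T_\beta$, and hence (1) and (2), make sense for any positive even density with finite variance. Neither structural assumption on $f$ can simply be dropped.

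**Proposition 6.1 (Spurious Attractors).** *For each of the following there are a density with identity covariance and a $\beta^*\neq0$ such that population LS-EM has an attracting fixed point other than $\pm\beta^*$:*

*(a) an even, smooth, product log-concave density on $\mathbb R^2$;*

*(b) a smooth, rotation invariant, strictly radially decreasing density on $\mathbb R^d$, for any $d\geq2$.*

In both cases a Gaussian initialization fails with positive probability. The proof is in Appendix D.

## 7 Conclusion

Population LS-EM converges geometrically on the whole rotation invariant log-concave class, at a rate set by the SNR alone. From a random start, the sample version reaches the parametric error with nearly linear sample size. Two questions remain: the sharp dependence of the statistical error on small $\eta$, and whether the initial blocks can be avoided when $n$ is nearly linear in $d$.

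# Appendices

## A Elementary Properties of the Model

### A.1 The Noise

The marginal $Z_1$ is log-concave with mean zero and variance one. Hence its density is at most $1$, and $\mathbb P(|Z_1|>t)\le e^{1-t}$ [7, Section 5]. Since $f$ is radially decreasing, it follows that
$$\tfrac12\int|f(x-u)-f(x-u')|\,dx=\mathbb P\big(|Z_1|\le\tfrac12\|u-u'\|\big)\le\|u-u'\|. \tag{7}$$

Let $v_d$ be the volume of the unit ball, and let $R$ have density $v_dr^dg'(r)e^{-g(r)}/C_g$. Because $e^{-g(s)}=\int_s^\infty g'e^{-g}$, the density $f$ is the mixture of the uniform laws on centered balls of radius $R$.

Given $R$, let $W$ be uniform on the sphere of radius $R$ in $\mathbb R^{d+2}$. By Archimedes' projection theorem, its first $d$ coordinates are uniform in the ball of radius $R$. We therefore take $Z=(W_1,\dots,W_d)$. Put
$$\tau=\frac R{\sqrt{d+2}},\qquad \zeta=\sqrt{W_{d+1}^2+W_{d+2}^2},\qquad \ell_j=\sqrt{R^2-\|Z_{-j}\|^2}=\sqrt{W_j^2+\zeta^2}.$$
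Given $R$ and $Z_{-j}$, the coordinate $Z_j$ is uniform on $[-\ell_j,\ell_j]$. Also $\mathbb E[W_i^2\mid R]=\tau^2$, so $\mathbb E\tau^2=1$ and $\mathbb E[\ell_j^2\mid R]=3\tau^2$.

**Lemma A.1.**

*(a) Given $R$, the density of $(W_1,W_2)/\tau$ is at least $p_0=1/(4\pi e)$ on $[-1,1]^2$.*

*(b) $\mathbb E[1/\ell_j]\le2$ and $\mathbb E[1/\tau]\le4$.*

*(c) The event $\mathcal G=\{\frac1{32}\le\tau\le2,\ Rg'(R)\ge d/4\}$ has probability at least $3/8$.*

*Proof.* (a) The density at $u$ is $\frac d{2\pi(d+2)}\big(1-\frac{\|u\|^2}{d+2}\big)^{(d-2)/2}$, and $(1+2/d)^{d/2}\le e$.

(b) We have $1\ge\mathbb P(|Z_j|\le t)/(2t)=\mathbb E\min\{\frac1{2t},\frac1{2\ell_j}\}$. Let $t\downarrow0$. For the second claim, Jensen's inequality gives $\mathbb E[1/\ell_j\mid R]\ge1/(\sqrt3\tau)$.

(c) Markov's inequality gives $\mathbb P(\tau<\frac1{32})\le\frac18$ and $\mathbb P(\tau>2)\le\frac14$. From the density of $R$,
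$$\mathbb P\big(Rg'(R)<d/4\big)\le\frac14\int_0^\infty d\,v_dr^{d-1}\frac{e^{-g(r)}}{C_g}\,dr=\frac14.\qquad\square$$

### A.2 The Soft Label

In the coordinates of Section 4.1, $T=T_\beta$ depends only on $x_1$ and $\rho=\|x_{-1}\|$, and we also write it as $T(x_1,\rho)$. It is odd in $x_1$ and has the sign of $x_1$. The same formula, with the same $g$, defines $T$ on $\mathbb R^{d+2}$, into which we embed $\mathbb R^d$. Define the nondecreasing function
$$q(r)=\min\big\{1,\ \bar b\,g'(r)/\sqrt{d+2}\big\}.$$
On $\mathcal G$ we have $q(R)\ge\bar b/16$.

**Lemma A.2.** *Let $x\ne0$ with $x_1\ge0$.*

*(a) $T$ is nondecreasing in $x_1$ and in $b$.*

*(b) If $\|x'\|\ge\|x\|$ and $x'_1/\|x'\|\ge x_1/\|x\|$, then $T(x')\ge T(x)$.*

*(c) If $x_1'=x_1$, $\|x'\|\ge\|x\|$ and $\|x'-x\|\le y$, then $T(x')\ge T(x)(1-y/\|x\|)$.*

*(d) If $\tau\ge\frac1{32}$ and $\|x\|\le R+\eta$, then $T(x)\ge c\,q(\|x\|)\min\big\{1,\frac{x_1}{\tau(1+\eta)}\big\}$.*

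*(e) If $b\le1$, then $T(x)\le q(\|x+\beta\|)\big(1+\sqrt{d+2}\,x_1/\|x\|\big)$.*

*Proof.* Let $r_\pm=\|x\pm\beta\|$ and $F=g(r_+)-g(r_-)$, so that $T=\tanh(F/2)$. Let
$$\mu=\frac{r_++r_-}2,\qquad \nu=\frac{r_+-r_-}2=\frac{bx_1}\mu .$$
The function $\mu$ is $1$-Lipschitz in $x$, and $\mu\ge\|x\|$.

(a) We have $F=\psi(x_1+b)-\psi(x_1-b)$, where $\psi(t)=g(\sqrt{t^2+\rho^2})$ is even and convex. This expression is nondecreasing in $x_1$ and symmetric in $(x_1,b)$.

(b) On a centered sphere, increasing $x_1$ increases $r_+$ and decreases $r_-$. It remains to move outward along a ray. The function $t\mapsto\mu(tx)$ is even and convex, hence nondecreasing for $t\ge0$. For the same reason, $\mu(tx)/t=\frac12(\|x+\beta/t\|+\|x-\beta/t\|)$ is nonincreasing. So $\mu$ and $\nu$ are both nondecreasing along the ray. Finally, $F=g(\mu+\nu)-g(\mu-\nu)$ is nondecreasing in each of them.

(c) Let $S$ be the slope of the secant of $g$ on $[r_-,r_+]$. Then $\mu T=\mu\tanh(bx_1S/\mu)$. This is nondecreasing in $\mu$ and in $S$, and both are nondecreasing in $\rho$. Thus $(\mu(x)+y)T(x')\ge\mu(x)T(x)$, which gives the claim.

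(d) By (a), we may assume $b\le1$. Let $r_0=\sqrt{\|x\|^2+b^2}$, which is at least $r_-$ and $\|x\|$. Then
$$F\ge g'(\|x\|)(r_+-r_0)\ge \frac{g'(\|x\|)\,bx_1}{\|x\|+1}.$$
Since $R\ge\frac1{16}$, we have $\|x\|+1\le17R(1+\eta)$. Now use $\tanh(uv/34)\ge c\bar u\bar v$.

(e) Convexity gives $T\le\min\{1,g'(r_+)\nu\}$, and $\nu\le bx_1/\|x\|$. Use $\min(1,uv)\le\bar u(1+v)$. $\square$

## B Analysis of the Population Update

Both one-step lemmas are proved in terms of
$$Q=q\Big(\sqrt{R^2+\theta_2^2/4}\Big),\qquad \Lambda=\mathbb E[Q/\tau].$$
Here $Q$ is nondecreasing in $R$ and in $b$. We have
$$c\bar b\le\Lambda\le4\,\mathbb EQ,\qquad \Lambda\le C\,\mathbb E\big[Q/\tau;\ \tau\ge\tfrac1{32}\big]. \tag{8}$$
The first bound follows by restricting to $\mathcal G$. The second follows from Chebyshev's association inequality and Lemma A.1(b). For the third, let $Q_0$ be the value of $Q$ at $\tau=\frac1{32}$. The event $\{\tau<\frac1{32}\}$ contributes at most $4Q_0$ to $\Lambda$, while $\mathcal G$ contributes at least $3Q_0/16$.

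### B.1 Proof of Lemma 4.1

Let $X=\beta^*+Z$ and $\tilde X=\beta^*+W$. Define
$$B=\mathbb E\,T(\tilde X),\qquad \alpha=M_1-B\theta_1 .$$
Clearly $B\le1$.

**Step 1: the decomposition.** By symmetry, $M_j=0$ for $j\ge3$. Condition on $R$ and $Z_{-2}$, and write $\ell=\ell_2$ and $T(X)=h(X_2^2)$. The conditional mean of $X_2T(X)$ is
$$\frac1{2\ell}\int_{\theta_2-\ell}^{\theta_2+\ell}xh(x^2)\,dx=\frac1{4\ell}\int_{(\ell-\theta_2)^2}^{(\ell+\theta_2)^2}h(s)\,ds=\frac{\theta_2}{2\ell}\int_{-\ell}^{\ell}h(\ell^2+\theta_2^2+2\theta_2z)\,dz .$$
Since $\ell^2+\theta_2^2+2\theta_2Z_2=X_2^2+\zeta^2$, the last expression is $\theta_2$ times the conditional mean of $T(\tilde X)$. Hence $M_2=B\theta_2$, and $M=\alpha e_1+B\beta^*$.

**Step 2: bounds on $\alpha$.** Suppose $\phi>0$, and let $v=e_1\sin\phi-e_2\cos\phi$. This vector is orthogonal to $\beta^*$, so
$$\alpha\sin\phi=\mathbb E[\langle X,v\rangle T(X)].$$
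Reflection in $v^\perp$ preserves the law of $X$ and its norm. When $\langle X,v\rangle>0$, it decreases $X_1$ and therefore $T$. Pairing each point with its reflection gives $\alpha\ge0$. The case $\phi=0$ follows by continuity.

Lemma A.2(c) and oddness give $X_1T(X)\le X_1T(\tilde X)+\zeta$. Hence $\alpha\le\mathbb E|W_1|+\mathbb E\zeta\le1+\sqrt2<3$.

**Step 3: the lower bound on $B$.** Condition on $R$. For $z\ge0$, the two points $\tilde X$ with $(W_1,W_2)=(\pm z,w)$ have first coordinates $\theta_1\pm z$. They share the same $\rho$, given by
$$\rho^2=k^2-z^2,\qquad k^2=R^2+\theta_2^2+2\theta_2w .$$
The sum of their soft labels is
$$D(z,w)=T(z+\theta_1,\rho)-T(z-\theta_1,\rho)\ge0 .$$
By Lemma A.1(a),
$$\mathbb E[T(\tilde X)\mid R]\ge\frac{p_0}{\tau^2}\int_0^\tau\!\!\int_0^\tau D(z,w)\,dz\,dw. \tag{9}$$

Assume $\tau\ge\frac1{32}$ and fix $w\in[0,\tau]$. Then $\sqrt{R^2+\theta_2^2}\le k\le R+\eta$ and $k\ge2\tau$. We claim that
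$$\int_0^\tau D(z,w)\,dz\ge \frac{c\,Q\,\theta_1}{1+\eta}. \tag{10}$$

Suppose first that $\theta_1\ge\tau$. Then $T(z-\theta_1,\rho)\le0$. The point $(z+\theta_1,\rho)$ has norm in $[k,R+\eta]$, so Lemma A.2(d) gives $D\ge cQ\min\{1,\theta_1/(\tau(1+\eta))\}$. The second entry of this minimum is at most $32$, and (10) follows.

Now suppose $\theta_1<\tau$. Let $H(z)=T(z,\sqrt{k^2-z^2})$ for $z\ge0$, and $H(z)=0$ for $z<0$. This function is nondecreasing, and $T(z+\theta_1,\rho)\ge H(z)$. We also have
$$T(z-\theta_1,\rho)\le H(z-\theta_1/2).$$
This is trivial for $z\le\theta_1$. For $z>\theta_1$, let $\chi(t)=t/\sqrt{t^2+\rho^2}$. On $[0,z]$ we have $\chi'\ge\rho^2/k^3\ge3/(4k)$, so $\chi(z-\theta_1)\le(z-\theta_1/2)/k$. The point $(z-\theta_1,\rho)$ also has norm at most $k$, so Lemma A.2(b) applies. Therefore
$$\int_0^\tau D\,dz\ge\int_{\tau-\theta_1/2}^\tau H(z)\,dz\ge\frac{\theta_1}2H(\tau/2),$$
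and Lemma A.2(d) again gives (10).

Combining (8), (9) and (10) gives $B\ge c\Lambda\theta_1/(1+\eta)$. Since $K=B\eta^2/\theta_1$,
$$K\ge c\gamma\Lambda\ge c_0\gamma\bar b. \tag{11}$$
This proves the lemma. $\square$

### B.2 Proof of Lemma 4.2

Let $\Psi(x)=x_1T(x)\ge0$. For $z,y\ge0$ put
$$N(z,y)=\mathbb E\,\Psi(ze_1+ye_2+Z).$$
Then $M_1=N(\theta_1,\theta_2)$, and $N(b,0)=b$ by (2). By Lemma A.2(a), $N$ is nondecreasing in $b$. We first record how it varies in $z$ and $y$.

**Variation in $z$.** Write $\ell=\ell_1$ and $\rho_y=\|(Z+ye_2)_{-1}\|$. Conditioning on $R$ and $Z_{-1}$ gives $N(z,y)=\mathbb E\frac1{2\ell}\int_{z-\ell}^{z+\ell}\Psi(t,\rho_y)\,dt$. Hence
$$\partial_zN=\mathbb E\frac{\Psi(\ell+z,\rho_y)-\Psi(|\ell-z|,\rho_y)}{2\ell}\ \ge\ \mathbb E\big[\min(1,z/\ell)\,T(\ell+z,\rho_y)\big]\ge0. \tag{12}$$
Differentiation is justified because the integrand is at most $(\ell+z)/(2\ell)$, which is integrable.

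**Variation in $y$.** Given $R$ and $Z_{-2}$, the variable $|Z_2|+(|Z_2|-\ell_2+y)_+$ has the law of $|Z_2+y|$. It lies between $|Z_2|$ and $|Z_2|+y$. With $X=ze_1+Z$, Lemma A.2(c) therefore gives
$$N(z,y)\ge N(z,0)-y\,\mathbb E\Big[|T(X)|\frac{|X_1|}{\|X\|};\ |Z_2|>\ell_2-y\Big]. \tag{13}$$

From now on $y=\theta_2$. If $\tan\phi\le\vartheta$, then $\theta_1\ge3\eta/4$ and $y\le c_1\gamma$. If $\tan\phi>\vartheta$, then $y\ge c_1\gamma/2$.

**Part (a).** By monotonicity in $b$, assume $b=x\le\eta/2$. The quantity $\mathbb E|T(\beta+Z)|$ is the total variation distance between $f_{\beta,1}$ and $f_{-\beta,1}$. By (7), it is at most $2\bar b$. So (13) gives
$$N(b,y)\ge b-2c_1\gamma\bar b .$$

Let $z\in[\eta/2,3\eta/4]$. The event $\mathcal G\cap\{\ell\le4\}\cap\{Z_2\ge0\}$ has probability at least $\frac12(\frac38-\frac3{16})$. On it, the point $(\ell+z,\rho_y)$ has norm in $[R,R+\eta]$. By Lemma A.2(d), the last integrand in (12) is then at least
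$$c\bar b\,\frac z{\ell+z}\min\Big\{1,\frac{\ell+z}{2(1+\eta)}\Big\}\ge\frac{c\,\bar b\,\eta}{1+\eta}.$$
Integrating in $z$ gives $M_1\ge b+(c-2c_1)\gamma\bar b$, where $c$ does not depend on $c_1$. Fix $c_1\le c/4$.

**Part (b).** Let $a=\min(b,\theta_1)\ge\eta/2$, and write $T_a=T_{ae_1}$. For $z\ge a$, (12) and Lemma A.2(a) give
$$\partial_zN(z,0)\ge\mathbb E\big[\min(1,a/\ell)T_a(\ell+a,\rho_0)\big]\ge\mathbb E\frac1{2\ell}\int_{|\ell-a|}^{\ell+a}T_a(t,\rho_0)\,dt=\mathbb E\,T_a(ae_1+Z).$$
By oddness and the definition of the soft label, the last expression equals $\mathbb E\,T_a(ae_1+Z)^2$. By (2) and Cauchy–Schwarz, this is at least $a^2/(1+a^2)$.

Now
$$N(\theta_1,0)-\theta_1=\int_{\theta_1}^b\big(1-\partial_zN(z,0)\big)\,dz .$$
The left side has the sign of $b-\theta_1$, by (2) and monotonicity in $b$. Consequently,
$$|N(\theta_1,0)-\theta_1|\le\frac{|b-\theta_1|}{1+a^2}\le\frac{\|\beta-\beta^*\|}{1+\eta^2/4}.$$

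Shifting the uniform law on $[-\ell_2,\ell_2]$ by $y$ changes it by at most $y/(2\ell_2)$ in total variation. Since $0\le\Psi\le|x_1|$,
$$|N(\theta_1,y)-N(\theta_1,0)|\le y\,\mathbb E\frac{\theta_1+|Z_1|}{2\ell_2}\le(1+\eta)y .$$
Here we used Lemma A.1(b) and $\mathbb E[|Z_1|/\ell_2]=2/\pi$. The latter holds because $|Z_1|/\ell_2$ is distributed as a ratio of independent $\chi_1$ and $\chi_3$ variables. Finally, $|M_2-\theta_2|=(1-B)y\le y$. Adding the three bounds proves (b).

**Parts (c) and (d).** We use the following estimates, proved below.

**Lemma B.1.** *If $b\le1$ and $y=\theta_2>0$, then*
$$M_1\ge b-C\Big(b\,\mathbb EQ+\frac{y^2\Lambda}{\sqrt d}+\frac{b^2}{\bar y^{3}}\Big),\qquad M_1\ge\frac{c\,\bar y}{1+\eta}\,\mathbb EQ .$$

For $\eta\ge1$, part (c) follows from $M_1\ge0$ and $K\ge c_0\bar b/2$. Let $\eta<1$. Both $M_1$ and $\Lambda$ are nondecreasing in $b$. So by (11) it suffices to show $M_1\ge b-C\gamma\Lambda$ for $b\le\eta^8$.

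We may assume $M_1\le b$. The second estimate then gives $\mathbb EQ\le Cb/y$. Since $c\eta^2\le y\le\eta$, the first estimate and (8) give
$$b-M_1\le C(\eta^2\Lambda+b^2/\eta^6)\le C\gamma\Lambda .$$

For (d), assume by monotonicity that $b=x\le1$, and again that $M_1\le b$. The second estimate and (8) give $\Lambda\le4\mathbb EQ\le C_\eta b$ and $M_1\ge c_\eta b$. Together with the first estimate,
$$M_1/b\ge\max\big\{c_\eta,\ 1-C_\eta(b+d^{-1/2})\big\}.$$
This implies (d), after enlarging $C_\eta$. $\square$

#### Supporting Lemma: Proof of Lemma B.1

By (12), $M_1\ge N(0,y)$. We compare $N(0,y)$ with $N(b,0)=b$ through $N(0,0)$.

*From $N(b,0)$ to $N(0,0)$.* The equality in (12) and Lemma A.1(b) give
$$b-N(0,0)\le b\,\mathbb E\frac{(\ell+b)T(\ell+b,\rho_0)}{2\ell}\le\frac b2\,\mathbb E\,T(\ell+b,\rho_0)+b^2 .$$
The point $x=(\ell+b,\rho_0)$ satisfies $\|x\|\ge R$ and $\|x+\beta\|^2=R^2+4b\ell+4b^2$. By Markov's inequality, $4b\ell+4b^2\le y^2/4$ outside an event of probability $Cb/y^2$. When this holds, Lemma A.2(e) gives $T(x)\le Q(1+(\ell+b)/\tau)$. Thus
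$$b-N(0,0)\le C\big(b\,\mathbb EQ+b^2/\bar y^2\big).$$

*From $N(0,0)$ to $N(0,y)$.* Use (13) with $X=Z$, and let $U=Z/\|Z\|$. By a second moment bound, the event $\{2b|Z_1|+b^2>y^2/4\}$ has probability at most $Cb^2/y^4$. It contributes at most $Cb^2/y^3$ to the loss in (13). Outside it, Lemma A.2(e) gives $|T(Z)|\le Q(1+\sqrt{d+2}\,|U_1|)$.

The event $|Z_2|>\ell_2-y$ implies $\|Z\|^2>R^2-2yR|U_2|-y^2$. Given $R$ and $U$, the density of $\|Z\|^2/R^2$ is at most $d/2$. So the conditional probability of this event is at most
$$\min\Big\{1,\ \frac y\tau\sqrt d\,|U_2|+\frac{y^2}{2\tau^2}\Big\}\le\frac y\tau\big(1+\sqrt d\,|U_2|\big).$$
The vector $U$ is independent of $R$, and $\mathbb E(\sqrt d\,U_j)^4\le3$. The remaining loss is therefore at most
$$y^2\Lambda\ \mathbb E\Big[|U_1|\big(1+\sqrt{d+2}\,|U_1|\big)\big(1+\sqrt d\,|U_2|\big)\Big]\le \frac{Cy^2\Lambda}{\sqrt d}.$$
This proves the first estimate.

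*The second estimate.* Condition on $R$, with $\tau\ge\frac1{32}$. Lemma A.1(a) and Markov's inequality show that
$$\big\{|Z_1|\ge\tau/2,\ \ell_2^2\le3\tau^2/p_0\big\}$$
has probability at least $2p_0-p_0=p_0$. Condition further on $Z_{-2}$ in this event.

With probability $\min\{1,y/(4\ell_2)\}$ we have $Z_2+y\ge\ell_2+y/2$. In that case $X=ye_2+Z$ has norm between $\sqrt{R^2+y^2/4}$ and $R+\eta$. Lemma A.2(d) then gives $\Psi(X)\ge c\tau Q/(1+\eta)$. Since $\tau\min\{1,y/(4\ell_2)\}\ge c\bar y$,
$$N(0,y)\ge\frac{c\,\bar y}{1+\eta}\,\mathbb E\big[Q;\ \tau\ge\tfrac1{32}\big].$$
As $Q$ is nondecreasing in $\tau$, the last expectation is at least $\frac78\mathbb EQ$. $\square$

### B.3 Proof of Theorem 4.3

By Lemma 4.1, every iterate has positive inner product with $\beta^*$, and
$$\tan\phi_{t+1}=\frac{\alpha_t}{\alpha_t+K_t}\tan\phi_t .$$
Also $\alpha_t\le\min(3,M_1)\le3\bar b_{t+1}$. So step $t$ divides the tangent by at least $1+c\gamma\,\bar b_t/\bar b_{t+1}$. Convexity of $u\mapsto\log(1+e^u)$ gives
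$$\prod_{j<t}\Big(1+c\gamma\frac{\bar b_j}{\bar b_{j+1}}\Big)\ge\Big(1+c\gamma(\bar b_0/\bar b_t)^{1/t}\Big)^t\ge\bar b_0(1+c\gamma)^t,$$
which proves (4).

Put $\kappa=1+c\gamma$. Take $c\le1$ small enough that it is valid in both (4) and Lemma 4.2(a), and that $\kappa^2\le1+\eta^2/4$. Since $(1+\gamma)^2\ge1+\eta^2$, we have
$$\log\kappa\ge\tfrac c2\log(1+\eta^2).$$
Let $A=1/(\bar b_0\cos\phi_0)$ and $L=\log(2A/\bar\eta)$.

**Stage 1: alignment.** Let $t_1$ be the first time that $\tan\phi_t\le\vartheta$. By (4), $t_1\le1+CL/\log\kappa$, and the inequality persists afterwards. We claim that $b_{t_1}\ge e^{-CL}$. This is clear if $t_1=0$.

Otherwise let $b_*=\bar\eta^8$. For $t\le t_1-2$ we have $\alpha_t>0$. Lemma 4.2(c) and Bernoulli's inequality give
$$\min(b_t,b_*)\le M_1\Big(1+\frac{CK_t}{\alpha_t}\Big)\le b_{t+1}\Big(\frac{\tan\phi_t}{\tan\phi_{t+1}}\Big)^{C}.$$
Iterating, $\min(b_{t_1-1},b_*)\ge\min(b_0,b_*)(\vartheta/\tan\phi_0)^C$. For the last step, Lemma 4.1 gives $b_{t_1}\ge c_0\gamma\,\bar b_{t_1-1}\cos\phi_0$. The claim follows because $\gamma\ge\bar\eta^2/2$ and $\vartheta\ge c\bar\eta$.

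**Stage 2: growth.** Apply Lemma 4.2(a). While $b_t\le\min(1,\eta/2)$, the norm is multiplied by at least $\kappa$. While $1<b_t\le\eta/2$, it increases by at least $c\eta$. Once $b_t\ge\eta/2$, it stays so. Thus $b_t\ge\eta/2$ for all $t\ge t_2$, where $\max(t_1,1)\le t_2\le C(1+L/\log\kappa)$.

**Stage 3: contraction.** Let $E_t=\|\beta^t-\beta^*\|$. By (3), $E_{t_2}\le\eta+3$. For $t\ge t_2$, Lemma 4.2(b) and (4) give
$$E_{t+1}\le\kappa^{-2}E_t+(2+\eta)\eta A\kappa^{-t}.$$
Summing the geometric series, with $(1-1/\kappa)^{-1}\le C\bar\eta^{-2}$, yields
$$E_{t_2+k}/\eta\le C(1+\eta)A\,\bar\eta^{-2}\kappa^{1-k}.$$
Since $\log(1+\eta)\le\log2+\frac12\log(1+\eta^2)$, this proves (5). $\square$

### B.4 Proof of Proposition 4.4

Here $T(x)=\tanh(bx_1)$. Let
$$h(z)=\mathbb E\big[b\,\mathrm{sech}^2(b(z+Z_1))\big]=e^{-z^2/2}\,\mathbb E\big[b\,\mathrm{sech}^2(bZ_1)\cosh(zZ_1)\big].$$
Then $B=\int_0^{\theta_1}h$, and Gaussian integration by parts gives $\alpha=h(\theta_1)$. Since $e^{z^2/2}h(z)$ is increasing for $z\ge0$, we have $B\le2\theta_1\alpha$ when $\theta_1\le1$. Hence
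$$\tan\phi_{t+1}\ge\frac{\tan\phi_t}{1+2\eta^2}\qquad\text{whenever }\eta\cos\phi_t\le1 .$$
This condition always holds if $\eta\le1$. Otherwise it holds as long as $\tan\phi_t\ge\eta$. Relative accuracy $\epsilon\le\frac12$ forces $\sin\phi_t\le\epsilon$, and so $\tan\phi_t\le2\epsilon\le1$. Both bounds follow. $\square$

## C Finite Sample Analysis

### C.1 Proof of Theorem 5.1

We need a uniform deviation bound and a deterministic stability result. Let $M_n(\beta)=\frac1n\sum_iX^iT_\beta(X^i)$.

**Lemma C.1 (Uniform Deviation).** *Let $m=d+\log(n/\delta)\le n$. With probability at least $1-\delta$,*
$$\sup_{\beta\in\mathbb R^d}\|M_n(\beta)-M(\beta^*,\beta)\|\le C_\eta\sqrt{m/n}.$$

**Lemma C.2 (Stability).** *There is $\varepsilon>0$, depending only on $\eta$, with the following property. For each $a\in(0,1]$ there are an integer $1\le t_0\le C_\eta\log(2/a)$ and a number*
$$\underline b\ge c_\eta\,t_0^{-1}\exp(-C_\eta t_0/\sqrt d)$$
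*as follows. Let $\beta^{t+1}=M(\beta^*,\beta^t)+\xi_t$, with $b_0\ge1$ and $\cos\phi_0\ge a$. Let $\Pi_t$ be the projection onto $\mathrm{span}(\beta^t,\beta^*)$. Suppose that*
$$\|\xi_t\|\le\varepsilon\underline b\ \ (t\ge0),\qquad\|\Pi_t\xi_t\|\le\varepsilon a\underline b\ \ (t<t_0),\qquad\|\xi_t\|\le\Delta\ \ (t\ge J).$$
*Then $\|\beta^t-\beta^*\|\le C_\eta(\Delta+e^{-c_\eta k})$ for all $k\ge0$ and $t\ge J+C_\eta t_0+k$.*

Take $a=\delta/(3\sqrt d)$. By (6), with probability at least $1-\delta/3$ we have $\cos\phi_0\ge a$ for the appropriate sign of $\beta^*$. Condition on such a $\beta^0$. Then $t_0\le C_\eta\log(d/\delta)$ and $\underline b\ge c_{\eta,\delta}/\log d$.

By Lemma C.1, with probability at least $1-\delta/3$, every full-sample step satisfies
$$\|\xi_t\|\le\Delta:=C_\eta\sqrt{(d+\log(n/\delta))/n}.$$
In case (ii), $\Delta\le\varepsilon a\underline b$, so all hypotheses of Lemma C.2 hold.

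In case (i), $\Delta\le\varepsilon\underline b$ and $J\ge t_0$. For $t<J$, conditionally on the earlier blocks, $\xi_t$ is centered. Its variance in any unit direction is at most $(1+\eta^2)/\lfloor n/J\rfloor$. Markov's inequality and a union bound give
$$\mathbb P\Big(\exists\,t<J:\ \|\xi_t\|^2+a^{-2}\|\Pi_t\xi_t\|^2>\varepsilon^2\underline b^2\Big)\le\frac{J(1+\eta^2)(d+2a^{-2})}{\lfloor n/J\rfloor\,\varepsilon^2\underline b^2}\le\frac\delta3 .$$
So the hypotheses hold again, with total probability at least $1-\delta$. In both cases, apply Lemma C.2 with $k=C_\eta\log n$. $\square$

### C.2 Supporting Lemmas

**Proof of Lemma C.1.** By evenness, we may take $X^i=\beta^*+Z^i$. Let $P$ be their law and $P_n$ their empirical measure. For a unit vector $u$, the function $|T_{bu}|$ is nondecreasing in $b$. We define $T_{bu}$ at $b=\infty$ as the pointwise limit.

*A grid in $b$.* The quantity $P|T_{bu}|\in[0,1]$ is continuous and nondecreasing in $b\in[0,\infty]$. It depends on $u$ only through $\angle(u,\beta^*)$, and by (7) it is $\eta$-Lipschitz in that angle.

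For each of $n$ equally spaced angles, cut $[0,\infty]$ into $n$ intervals on which this quantity increases by at most $1/n$. The common refinement has at most $n^2$ intervals $[s_j,s_{j+1}]$. For every $u$, the functions
$$G_{j,u}=|T_{s_{j+1}u}|-|T_{s_ju}|\in[0,1]$$
then satisfy $PG_{j,u}\le C_\eta/n$.

*A fixed value of $b$.* Fix a unit vector $v$, and let $w(x)$ be either $\langle v,x\rangle$ or $|\langle v,x\rangle|$. Put
$$S=\sup_u\big|(P_n-P)(wT_{bu}^+)\big|,\qquad T^+_{bu}=\int_0^1\mathbf 1\{T_{bu}>s\}\,ds .$$
On each centered sphere, $T_{bu}$ is a nondecreasing function of $\langle u,x\rangle$. So for fixed $b$ and $s$,
$$\{T_{bu}>s\}=\{x:\langle u,x\rangle>h(\|x\|)\}$$
for a function $h$ that does not depend on $u$. These are positivity sets in a function space of dimension at most $d+1$, so their VC dimension is at most $d+1$.

For a class of sets of VC dimension $V$, [10, Theorems 2.6.4 and 2.14.1] give
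$$\mathbb E\sup_A|(P_n-P)(w\mathbf 1_A)|\le C\|w\|_{L^2(P)}\sqrt{V/n}.$$
Integrating over $s$ gives $\mathbb ES\le C_\eta\sqrt{d/n}$.

For concentration we use Yurinskii's martingale argument. The $i$-th Doob increment $D_i$ of $S$ satisfies $|D_i|\le(|w(X^i)|+P|w|)/n$. By the exponential tail of $Z_1$, its conditional moment generating function is at most $\exp(C_\eta\lambda^2/n^2)$ for $|\lambda|\le c_\eta n$. Since $m\le n$, Chernoff's bound gives $S\le C_\eta\sqrt{m/n}$ with probability at least $1-e^{-5m}$.

*Conclusion.* Take a union bound over the grid, both choices of $w$, and $v$ in a $\frac12$-net of the sphere of size at most $5^d$. The failure probability is at most $2\cdot5^d(n^2+1)e^{-5m}\le\delta$.

Since $T_{bu}=T^+_{bu}-T^+_{-bu}$ and $|T_{bu}|=T^+_{bu}+T^+_{-bu}$, the same deviation bound holds for these functions at grid points. For $b\in[s_j,s_{j+1}]$ and $w=\langle v,\cdot\rangle$,
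$$\big|(P_n-P)\,w(T_{bu}-T_{s_ju})\big|\le\big|(P_n-P)(|w|G_{j,u})\big|+2P(|w|G_{j,u})\le C_\eta\sqrt{m/n},$$
where the last term is bounded by Cauchy–Schwarz. Passing from the net to all unit vectors costs a factor of two. $\square$

**Proof of Lemma C.2.** Let $L$ be one plus the constant in Lemma 4.2(d). Set
$$t_0=\lceil C'_\eta\log(2/a)\rceil,\qquad x_t=\frac1{t_0}\exp\Big(-tL\big(t_0^{-1}+d^{-1/2}\big)\Big),\qquad\underline b=\min(x_{t_0},\eta/2).$$
We choose $C'_\eta$ large first, and then $\varepsilon$ small. Let $k_t=c_0\gamma\bar b_t\le K_t$.

Suppose that $b_t\ge\underline b$, and that either $\tan\phi_t\le\vartheta$, or $t<t_0$ and $\cos\phi_t\ge a$. For small $\varepsilon$, the noise along $\beta^*$ is at most $\frac12k_t\cos\phi_t$, and $(1+1/\vartheta)\|\xi_t\|\le k_t/4$. Lemma 4.1 then gives $\phi_{t+1}<\pi/2$ and
$$\tan\phi_{t+1}\le\frac{\alpha_t\tan\phi_t+\|\xi_t\|/\cos\phi_t}{\alpha_t+k_t/2}\le\frac{\alpha_t+k_t/4}{\alpha_t+k_t/2}\,\max(\tan\phi_t,\vartheta). \tag{14}$$

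*Stage 1.* Consider the steps with $t<t_0$ before $\tan\phi_t\le\vartheta$ first holds. They preserve the inequalities $\cos\phi_t\ge a$ and $b_t\ge x_t$. The first is preserved by (14). For the second, Lemma 4.2(d) with $x=x_t$ gives
$$b_{t+1}\ge M_1-\|\Pi_t\xi_t\|\ge x_{t+1}(1+1/t_0)-\varepsilon a\underline b\ge x_{t+1},$$
because $at_0\le C_\eta$. The same lemma with $x=\bar b_t$ gives $\bar b_{t+1}\ge\lambda\bar b_t$, where $\lambda=e^{-2L}/2$.

Suppose this stage lasts all $t_0$ steps. The ratios $\bar b_{t+1}/\bar b_t$ are at least $\lambda$ and have product at most one. So at least half of them are at most $1/\lambda$. At those steps, $M_1\le2b_{t+1}$ gives
$$\alpha_t\le\min(3,M_1)\le6\bar b_{t+1}\le6\bar b_t/\lambda .$$
The factor in (14) is then at most $1-c_\eta$, where $c_\eta$ does not depend on $C'_\eta$. For large $C'_\eta$ we obtain $\tan\phi_{t_0}\le(1-c_\eta)^{t_0/2}/a\le\vartheta$. In all cases, some $t\le t_0$ has $\tan\phi_t\le\vartheta$ and $b_t\ge\underline b$.

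*Stage 2.* From that time on, (14) preserves $\tan\phi_t\le\vartheta$. For small $\varepsilon$, Lemma 4.2(a) gives $b_{t+1}\ge(1+c_\eta)\min(b_t,\eta/2)$, which also preserves $b_t\ge\underline b$. Since $\log(1/\underline b)\le C_\eta t_0$, we have $b_t\ge\eta/2$ for all $t\ge C_\eta t_0$.

*Stage 3.* For $t\ge J+C_\eta t_0$ we have $k_t\ge c_\eta$ and $\alpha_t\le3$. The first inequality in (14) and Lemma 4.2(b) give
$$\tan\phi_{t+1}\le(1-c_\eta)\tan\phi_t+C_\eta\Delta,$$
$$\|\beta^{t+1}-\beta^*\|\le(1-c_\eta)\|\beta^t-\beta^*\|+C_\eta\tan\phi_t+\Delta .$$
By (3), the distance is at most $C_\eta$ when this stage starts. Iterating the two inequalities proves the lemma. $\square$

## D Proof of Proposition 6.1

Both densities below have covariance proportional to the identity. By scale equivariance, we need not normalize them.

**(a)** Let $f(x)\propto\exp(-x_1^8-x_2^8)$. The map $M(\theta,\beta)$ is smooth, because every derivative of $(\theta+Z)T_\beta(\theta+Z)$ is locally bounded by a polynomial in $Z$. It is even in $\theta$ and odd in $\beta$.

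The part of $M_i$ that is linear in $\beta$ is $8\sum_j\beta_j\mathbb E[(\theta_i+Z_i)(\theta_j+Z_j)^7]$. Its terms of degree two in $\theta$ are $\omega P_i(\theta,\beta)$, where
$$\omega=56\,\mathbb EZ_1^6,\qquad P_i(\theta,\beta)=4\theta_i^2\beta_i+\theta_1\theta_2\beta_{3-i}.$$
Self-consistency (2) determines the other terms of degree at most three:
$$M(\theta,\beta)=\beta+\omega\big(P(\theta,\beta)-P(\beta,\beta)\big)+O\big((\|\theta\|+\|\beta\|)^5\big).$$

Take $\beta^*=s(1,1)$ and $\beta=sv$. The function $(M(\beta^*,sv)-sv)/(\omega s^3)$ extends smoothly to $s=0$, where its coordinates are
$$G_i(v)=4v_i+v_{3-i}-4v_i^3-v_iv_{3-i}^2 .$$
At $v_0=\sqrt{3/5}\,(1,-1)$ we have $G(v_0)=0$ and
$$\nabla G(v_0)=\frac15\begin{pmatrix}-19&11\\11&-19\end{pmatrix},$$
with eigenvalues $-8/5$ and $-6$.

By the implicit function theorem, for small $s>0$ there is a fixed point $s(v_0+o(1))\neq\pm\beta^*$. The Jacobian of the update there is $I+\omega s^2(\nabla G(v_0)+o(1))$. Its operator norm is less than one, so the fixed point is attracting.

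**(b)** Let $f$ be the density of
$$\big(1-\tfrac1{2d}\big)\mathcal N(0,I)+\tfrac1{2d}\,\mathcal N(0,h^6I),$$
and take $\|\beta^*\|=h$ with $h$ large. Let $p(x)$ be the posterior probability of the narrow Gaussian. Then $-\nabla\log f(x)=w(x)x$, where $w=p+(1-p)h^{-6}\le1$.

The origin is a fixed point. With $X=\beta^*+Z$, the Jacobian there is the positive semidefinite matrix $\mathbb E[w(X)XX^\top]$. Its trace is at most
$$h^{-6}\,\mathbb E\|X\|^2+\mathbb E\big[p(X)\|X\|^2\big].$$
As $h\to\infty$, the first term tends to $1/2$.

For the second term, $p(x)\le2dh^{3d}e^{-\|x\|^2/4}$, so $p(x)\|x\|^2\to0$ uniformly on $\{\|x\|\ge h/2\}$. Also $\mathbb P(\|X\|<h/2)=O(h^{-2d})$, so the remaining region contributes $O(h^{2-2d})\to0$. For large $h$ the Jacobian therefore has norm less than one, and the origin is attracting. $\square$
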